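\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\title{Notes on Gaussian comparison for maxima of Rademacher sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Abs}[1]{\left|#1\right|}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\maketitle

\begin{abstract}
For independent random signs $\epsilon_{ij}$ and independent standard normal variables $G_j$, we show that
\begin{equation*}
\Eb\max_{1\leq j\leq p}\Abs{\sum_{i=1}^n a_i\epsilon_{ij}}\leq\|a\|_2\,\Eb\max_{1\leq j\leq p}|G_j|
\end{equation*}
for every $n$ and every $a\in\Rb^n$, once $p$ exceeds an absolute constant. The bound is optimal for each such $p$. It extends to sums of bounded variables with unequal scales, and to the increasing convex order. We find the gap between the two sides up to a factor $1+o(1)$ as $p\to\infty$, uniformly in $a$. For sufficiently spread-out weights, the inequality holds if and only if $p\geq4$.
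\end{abstract}

\section{Introduction}
For a unit vector $a\in\Rb^n$, write
\begin{equation*}
m_p(a)=\Eb\max_{1\leq j\leq p}\Abs{\sum_{i=1}^na_i\epsilon_{ij}},\qquad g_p=\Eb\max_{1\leq j\leq p}|G_j|,
\end{equation*}
where the $\epsilon_{ij}$ are independent Rademacher variables and the $G_j$ are independent standard normal variables. The Chernoff method and the comparison of Rademacher and Gaussian averages \citep{BLM,LT} give
\begin{equation}\label{eq:textbook}
m_p(a)\leq\min\left\{\sqrt{2\log(2p)},\ \sqrt{\pi/2}\;g_p\right\}.
\end{equation}
For equal weights, \citet{ChangA} found the best constants, uniform in $n$ and $p$, in the two-sided comparison of $m_p(a)$ with $\min\{\sqrt n,\sqrt{\log(2p)}\}$. Related bounds appear in \citet{OP}, \citet{BK} and \citet{ChangB}. The upper constant in \citet{ChangA} is reached by first letting $n\to\infty$, so that $m_p(a)\to g_p$. Both terms in \eqref{eq:textbook} are strictly larger than this limit. We ask whether the limit is itself an upper bound, that is, whether
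\begin{equation}\label{eq:question}
m_p(a)\leq g_p\qquad\text{for all $n\geq1$ and all unit vectors $a\in\Rb^n$}.
\end{equation}

The first two values of $p$ suggest that it is not. For $p=1$, the supremum of $m_1(a)$ is $1>g_1$. For $p=2$, the identity $2\max\{|s|,|t|\}=|s+t|+|s-t|$ shows that $m_2(a)$ is the mean absolute difference of two independent copies of the sum. This is at most $2/\sqrt3$, with equality for the uniform law \citep{Plackett}. The weights $a_i\propto2^{-i}$ approach that law, so the supremum is $2/\sqrt3>2/\sqrt\pi=g_2$.

Known comparisons do not decide \eqref{eq:question}. The inequality of \citet{Eaton} and \citet{Pinelis94} has constant one, but it needs a test function with convex second derivative, which excludes the maximum. In the comparison of tails, the best constant is $3.17\ldots$ \citep{BD}. The closest result is that of \citet{Pinelis12}, who lowered this constant to $1+O(1/t)$ at level $t$; integration then gives $m_p(a)\leq g_p+O(1/\log p)$. The sharp Gaussian approximation of \citet{CCKK} bounds the Kolmogorov distance between the two maxima by $C\|a\|_\infty\log^{3/2}(ep)$, but it does not give the sign of the error.

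We prove \eqref{eq:question} for all sufficiently large $p$, as a special case of a comparison for bounded summands (Theorem~\ref{thm:main}). We also show that for spread-out weights the transition occurs exactly at $p=4$ (Theorem~\ref{thm:four}), and we determine the size of $g_p-m_p(a)$ (Theorem~\ref{thm:gap}).

\section{Main results}
Call $S=X_1+\dots+X_n$ a \emph{Hoeffding sum of scale} $\sigma>0$ if the $X_i$ are independent and centered, $X_i$ takes values in an interval of length $2a_i$, and $\sum_ia_i^2=\sigma^2$. No symmetry is assumed. This is the setting in which \citet{Hoeffding} bounds the moment generating function of $S$ by that of $N(0,\sigma^2)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $S_1,\dots,S_p$ be independent Hoeffding sums of scales $\sigma_1,\dots,\sigma_p$, and suppose that
\begin{equation}\label{eq:width}
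\Eb\max_{1\leq j\leq p}\sigma_j|G_j|\geq K\max_{1\leq j\leq p}\sigma_j.
\end{equation}
Then, for every nondecreasing convex function $\Psi:[0,\infty)\to\Rb$,
\begin{equation}\label{eq:main}
\Eb\,\Psi\Bigl(\max_{1\leq j\leq p}|S_j|\Bigr)\leq\Eb\,\Psi\Bigl(\max_{1\leq j\leq p}\sigma_j|G_j|\Bigr).
\end{equation}
In particular, there is an absolute constant $p_0$ such that $\sup_{n,a}m_p(a)=g_p$ for every $p\geq p_0$.
\end{theorem}

The sums may have different lengths and different laws, and no summand needs to be small. For example, if the $\xi_{ij}$ are independent with values in $[0,1]$ and $p\geq p_0$, then
\begin{equation*}
\Eb\max_{1\leq j\leq p}\Abs{\frac1n\sum_{i=1}^n(\xi_{ij}-\Eb\xi_{ij})}\leq\frac{g_p}{2\sqrt n}\qquad\text{for every }n\geq1,
\end{equation*}
and $g_p/2$ cannot be lowered. With unequal scales, a large $p$ cannot replace \eqref{eq:width}, since coordinates of negligible scale can be appended to the counterexample for $p=1$.

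For weights without a large entry, the smallest admissible $p$ can be identified.

\begin{theorem}\label{thm:four}
There is an absolute constant $\delta>0$ such that $m_p(a)\leq g_p$ for every $p\geq4$ and every unit vector $a$ with $\|a\|_\infty\leq\delta$. For each $p\leq3$, there are unit vectors $a$ with $\|a\|_\infty$ arbitrarily small and $m_p(a)>g_p$.
\end{theorem}

We have not computed $K$, $p_0$ or $\delta$. We expect \eqref{eq:question} for all $p\geq4$, but the case $4\leq p<p_0$, $\|a\|_\infty>\delta$ is not settled here.

To describe the slack in \eqref{eq:question}, consider the optimized Chernoff bound for $m_p(a)$,
\begin{equation*}
b_p(a)=\inf_{\theta>0}\frac{\log(2p)+\sum_i\log\cosh(a_i\theta)}{\theta}.
\end{equation*}
Its Gaussian counterpart is $x_p=\sqrt{2\log(2p)}$. The errors of these two bounds can be far larger than $g_p-m_p(a)$. The next result shows that they cancel, whatever the weights.

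\begin{theorem}\label{thm:gap}
As $p\to\infty$, uniformly over $n\geq1$ and unit vectors $a\in\Rb^n$,
\begin{equation*}
g_p-m_p(a)=(1+o(1))\,\{x_p-b_p(a)\}.
\end{equation*}
Moreover, $x_p-b_p(a)$ is within absolute constant factors of $\sum_i\min\{a_i^2x_p,\ a_i^4x_p^3\}$.
\end{theorem}

For the averages studied by \citet{ChangA}, this gives
\begin{equation*}
\Eb\max_{1\leq j\leq p}\Abs{\frac1n\sum_{i=1}^n\epsilon_{ij}}=\frac{g_p}{\sqrt n}-\frac{1+o(1)}{12}\left(\frac{2\log(2p)}{n}\right)^{3/2}
\end{equation*}
whenever $p\to\infty$ and $\log p=o(n)$.

Finally, independence is needed in Theorem~\ref{thm:main} for every $p\geq2$, and four coordinates are not enough when the sample sizes differ.

\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item[(a)] For every $p\geq2$, there are $n$ and orthonormal vectors $v_1,\dots,v_p\in\Rb^n$ such that $\Eb\max_j|\langle v_j,\epsilon\rangle|>g_p$, where $\epsilon$ is uniform on $\{-1,1\}^n$.
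\item[(b)] One has $\Eb\max_{2\leq k\leq5}|k^{-1/2}\sum_{i=1}^k\epsilon_{ik}|>g_4$.
\end{enumerate}
\end{proposition}

\section{Proofs}
Throughout, $c,C$ and the constants implicit in $O(\cdot)$ are positive and absolute, unless $p$ is declared fixed. The variable $G$ is standard normal with density $\phi$, and
\begin{equation*}
F(t)=\Pb(|G|\leq t),\qquad L(t)=\Eb(G-t)_+.
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:main}}
The left-hand side of \eqref{eq:main} is the expectation of a convex function of each summand. It does not decrease when a summand is replaced by the centered variable supported on the endpoints of its interval. For a summand that vanishes identically, we use the interval $[-a_i,a_i]$. After scaling, it is therefore enough to consider sums
\begin{equation}\label{eq:twopoint}
S=\sum_ia_i(\zeta_i-\tanh h_i),\qquad a_i>0,\quad\sum_ia_i^2=1,
\end{equation}
where $h_i\in\Rb$ and the $\zeta_i\in\{-1,1\}$ are independent with means $\tanh h_i$. Define
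\begin{equation*}
\Lambda(\theta)=\log\Eb e^{\theta S},\qquad\Gamma(\theta)=\frac{\theta^2}{2}-\Lambda(\theta),\qquad\eta(t)=\sum_ia_i^2\min\{1,\ h_i^2+a_i^2t^2\}.
\end{equation*}
The function $\eta$ is nondecreasing on $[0,\infty)$, is at most $1$, and is the same for $S$ and $-S$. We have $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(\theta)=\sum_ia_i^2\tanh^2(h_i+a_i\theta)$. For $t>0$, it follows that
\begin{equation}\label{eq:Gamma}
0\leq\Gamma''(\theta)\leq8\eta(t)\quad(0\leq\theta\leq2t),\qquad c\,t^2\eta(t)\leq\Gamma(t)\leq4t^2\eta(t).
\end{equation}
The upper bounds use $\tanh^2y\leq\min\{1,y^2\}$. For the lower bound, the maximum of $|h_i+a_i\theta|$ over $[0,t/2]$ is at least $\max\{|h_i|,a_it/4\}$. The modulus of an affine function is at least half its maximum on a quarter of the interval. It remains to use $\tanh^2y\geq c\min\{1,y^2\}$ and $\Gamma(t)\geq(t/2)\int_0^{t/2}\Gamma''$.

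The main step is a one-dimensional comparison with constant one. The exponential tilt is the one used for tail probabilities by \citet{Talagrand} and \citet{Pinelis12}. Applied to $\Eb(S-t)_+$, it leaves an error smaller than the gain $\Gamma(t)$, however small that gain is.

\begin{proposition}\label{prop:stoploss}
There are absolute constants $c_0>0$ and $t_0\geq1$ such that every sum \eqref{eq:twopoint} has the following properties.
\begin{enumerate}
\item[(i)] For all $t\in\Rb$, $|\Eb(S-t)_+-L(t)|\leq C\eta(1)$.
\item[(ii)] If $t\geq1$ and $\eta(t)\leq c_0$, then
\begin{equation*}
\log\frac{\Eb(S-t)_+}{L(t)}=-\Gamma(t)\left\{1+O\bigl(t^{-2}+\eta(t)\bigr)\right\}.
\end{equation*}
\item[(iii)] If $t\geq t_0$, then $\Eb(S-t)_+\leq e^{-\Gamma(t)/2}L(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The difference is at most $\Eb|S|+\Eb|G|\leq2$, so we may assume $\eta(1)\leq1/2$. Let $\varphi$ be the characteristic function of $S$. Since $S$ and $G$ are centered and $|y|=\pi^{-1}\int_\Rb(1-\cos\xi y)\xi^{-2}\,d\xi$,
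\begin{equation}\label{eq:inversion}
\Eb(S-t)_+-L(t)=\frac1{2\pi}\int_\Rb\frac{\operatorname{Re}[\{e^{-\xi^2/2}-\varphi(\xi)\}e^{-\ii\xi t}]}{\xi^2}\,d\xi.
\end{equation}
Both $\sum_ia_i^2\tanh^2h_i$ and $\sum_ia_i^4$ are at most $\eta(1)$. Apply Lemma~\ref{lem:fourier} with $\theta=0$ and with $I$ the set of all indices.

(ii) Write $\eta=\eta(t)$ and take $c_0\leq1/32$. By \eqref{eq:Gamma}, $0\leq\Gamma'\leq16\eta t$ on $[0,2t]$. Hence there is $\theta\in[t,2t]$ with $\Lambda'(\theta)=t$, and $\theta-t=\Gamma'(\theta)\leq16\eta t$. Convexity gives $0\leq\Gamma(\theta)-\Gamma(t)\leq(\theta-t)^2$, so that
\begin{equation}\label{eq:exponent}
\Lambda(\theta)-\theta t+\frac{t^2}2=\frac{(\theta-t)^2}{2}-\Gamma(\theta)=-\Gamma(t)+O(t^2\eta^2).
\end{equation}

Define $\Qb$ by $d\Qb=e^{\theta S-\Lambda(\theta)}d\Pb$. Under $\Qb$, the $\zeta_i$ are independent with means $\mu_i=\tanh(h_i+a_i\theta)$, and $W=S-t=\sum_ia_i(\zeta_i-\mu_i)$. Moreover,
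\begin{equation}\label{eq:tilt}
\Eb(S-t)_+=e^{\Lambda(\theta)-\theta t}\,\Eb_\Qb[W_+e^{-\theta W}],\qquad y_+e^{-\theta y}=\frac1{2\pi}\int_\Rb\frac{e^{\ii\xi y}}{(\theta+\ii\xi)^2}\,d\xi.
\end{equation}
For $I=\{i:a_it\leq1\}$, we have
\begin{equation*}
\sum_ia_i^2\mu_i^2=\Gamma''(\theta)\leq8\eta,\qquad\sum_ia_i^4\leq\eta,\qquad\sum_{i\notin I}a_i^2\leq\eta,\qquad\sum_{i\in I}a_i^4\leq\frac{\eta}{t^2}.
\end{equation*}
In particular, $\sum_{i\in I}a_i^2(1-\mu_i^2)\geq1-9\eta\geq1/2$. Lemma~\ref{lem:fourier} and the second identity in \eqref{eq:tilt} give
\begin{equation*}
\Eb_\Qb[W_+e^{-\theta W}]=\ell(\theta)+O(\eta/t^2),\qquad\ell(s):=\Eb[G_+e^{-sG}]=e^{s^2/2}L(s).
\end{equation*}
The function $\ell$ decreases, while $s^2\ell(s)=\int_0^\infty ye^{-y}\phi(y/s)\,dy$ increases. Thus $\ell(t)\geq c/t^2$ and $(t/\theta)^2\leq\ell(\theta)/\ell(t)\leq1$. Consequently, $\Eb_\Qb[W_+e^{-\theta W}]=\ell(t)\{1+O(\eta)\}$. For small enough $c_0$, \eqref{eq:exponent} and \eqref{eq:tilt} now yield
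\begin{equation*}
\log\frac{\Eb(S-t)_+}{L(t)}=-\Gamma(t)+O(\eta+t^2\eta^2).
\end{equation*}
This is (ii), because $\Gamma(t)\geq ct^2\eta$.

(iii) By (ii), there is $c'>0$ such that (iii) holds when $\eta(t)\leq c'$ and $t$ exceeds an absolute constant. If $\eta(t)>c'$, then $\Gamma(t)\geq cc't^2$. From $y_+\leq e^{ty}/t$ and $\ell(t)\geq c/t^2$, we get
\begin{equation*}
\Eb(S-t)_+\leq t^{-1}e^{-t^2/2-\Gamma(t)}\leq Cte^{-\Gamma(t)}L(t).
\end{equation*}
Enlarging $t_0$ makes $Cte^{-\Gamma(t)/2}\leq1$ for $t\geq t_0$.
\end{proof}

We return to the theorem. Normalize $\max_j\sigma_j=1$, and let $Z_j=\sigma_jG_j$ be independent of the sums. Every admissible $\Psi$ is a constant plus a nonnegative mixture of the functions $(\,\cdot-y)_+$, $y\geq0$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\Eb\max\{y,|S_1|,\dots,|S_p|\}\leq\Eb\max\{y,|Z_1|,\dots,|Z_p|\},\qquad y\geq0.
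\end{equation}
We replace the $S_j$ by the $Z_j$ one at a time. Replacing $S_j$ changes the expectation by $\Eb D_j(Y)$, where $Y$ is the maximum of $y$ and the moduli of the other current coordinates, and
\begin{equation*}
D_j(u)=\Eb(|Z_j|-u)_+-\Eb(|S_j|-u)_+.
\end{equation*}
Let $\eta_j$ be the value of $\eta(1)$ for $S_j/\sigma_j$. Apply parts (i) and (iii) of Proposition~\ref{prop:stoploss} to $\pm S_j/\sigma_j$, and use $1-e^{-\Gamma(t)/2}\geq c\eta(1)$ for $t\geq1$. This gives absolute constants $c_1,C_1>0$ such that $\widetilde D_j(u)=D_j(u)-c_1\eta_j\Eb(|Z_j|-u)_+$ satisfies
\begin{equation}\label{eq:D}
\widetilde D_j(u)\geq
\begin{cases}
-C_1\eta_j\sigma_j,&u\geq0,\\
c_1\eta_j\Eb(|Z_j|-u)_+,&u\geq t_0\sigma_j.
\end{cases}
\end{equation}
The same lower bounds hold for $D_j\geq\widetilde D_j$.

\paragraph{Case 1. $y\geq t_0$.}
Here $Y\geq t_0\sigma_j$ at every step. Each change is nonnegative, and \eqref{eq:goal} follows without using \eqref{eq:width}.

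\paragraph{Case 2. $0\leq y<t_0$.}
Some replacements may now lower the expectation. We choose the order so that only boundedly many can do so, and so that these have the smallest $\eta_j$. Put
\begin{equation*}
\omega(s)=\log\frac{F(2t_0/s)}{F(t_0/s)},\qquad A=\log\left\{1+\frac{C_1}{2c_1L(2t_0)}\right\},\qquad M_B=\max_{k\in B}|Z_k|.
\end{equation*}
Since $\phi(2u)/\phi(u)$ decreases on $(0,\infty)$, so does $F(2u)/F(u)$. Hence $\omega$ is increasing and $0<\omega\leq\log2$.

Suppose that the coordinates in a set $B$ have already been replaced when $S_j$ is treated. We claim that
\begin{equation}\label{eq:shield}
\sum_{k\in B}\omega(\sigma_k/\sigma_j)\geq A\quad\Longrightarrow\quad\Eb D_j(Y)\geq c_1\eta_j\Eb(|Z_j|-Y)_+.
\end{equation}
The conclusion says that $\Eb\widetilde D_j(Y)\geq0$. Write $Y=\max\{Y',M_B\}$, where $Y'$ involves only $y$ and the coordinates outside $B\cup\{j\}$, and condition on $Y'$. If $Y'\geq t_0\sigma_j$, then $\widetilde D_j(Y)\geq0$. Otherwise, \eqref{eq:D} bounds the conditional expectation from below by
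\begin{equation*}
\eta_j\sigma_j\left\{2c_1L(2t_0)\,\Pb(t_0\sigma_j<M_B\leq2t_0\sigma_j)-C_1\Pb(M_B\leq t_0\sigma_j)\right\}.
\end{equation*}
This is nonnegative, since the hypothesis of \eqref{eq:shield} means that $\Pb(M_B\leq2t_0\sigma_j)\geq e^A\,\Pb(M_B\leq t_0\sigma_j)$. The claim follows.

Next, for $u=t_0/\sigma_k\geq1$,
\begin{equation*}
\omega(\sigma_k)\geq F(2u)-F(u)\geq\Pb(G>u)\geq L(u)\geq\tfrac12\Eb(|Z_k|-t_0)_+.
\end{equation*}
Every set $B$ therefore satisfies
\begin{equation}\label{eq:MB}
\Eb\max\{t_0,M_B\}\leq t_0+2\sum_{k\in B}\omega(\sigma_k).
\end{equation}
Set
\begin{equation*}
k_0=\lceil A/\omega(1)\rceil,\qquad K=t_0+2A+2\log2+k_0C_1/c_1,
\end{equation*}
and relabel the coordinates so that $\eta_1\leq\dots\leq\eta_p$. By \eqref{eq:width} and \eqref{eq:MB}, there is a smallest $r$ with $\sum_{k\leq r}\omega(\sigma_k)\geq A$. This sum is at most $A+\log2$. With $N_j=\max\{t_0,|Z_1|,\dots,|Z_j|\}$, the same two inequalities give
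\begin{equation}\label{eq:room}
\Eb N_p-\Eb N_r\geq k_0C_1/c_1.
\end{equation}
In particular, $r<p$. Let $q=\Pb(\max_{k>r}|S_k|\leq t_0)$.

First replace $S_1,\dots,S_r$, in order of decreasing scale. During this stage, $\Pb(Y\leq t_0)\leq q$. By \eqref{eq:D}, each of the first $\min\{k_0,r\}$ changes is at least $-C_1\eta_rq$. Any later change in this stage is nonnegative by \eqref{eq:shield}, since $k_0$ coordinates of at least the same scale are already Gaussian.

Then replace $S_{r+1},\dots,S_p$, in this order. As $\sigma_j\leq1$, \eqref{eq:shield} applies with $B=\{1,\dots,r\}$. The event $\{\max_{k>j}|S_k|\leq t_0\}$ is independent of the Gaussian variables and has probability at least $q$. On this event, $Y\leq N_{j-1}$. Hence
\begin{equation*}
\Eb D_j(Y)\geq c_1\eta_rq\,\Eb(|Z_j|-N_{j-1})_+=c_1\eta_rq\,(\Eb N_j-\Eb N_{j-1}).
\end{equation*}
The total change over both stages is at least
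\begin{equation*}
\eta_rq\left\{c_1(\Eb N_p-\Eb N_r)-k_0C_1\right\},
\end{equation*}
which is nonnegative by \eqref{eq:room}. This proves \eqref{eq:goal}, and hence \eqref{eq:main}.

For equal scales, \eqref{eq:width} reads $g_p\geq K$, which holds for all large $p$. For equal weights, the central limit theorem and uniform integrability give $m_p(a)\to g_p$ as $n\to\infty$. This proves the last assertion. \qed

\appendix
\section{Proofs of Auxiliary Results}
In the next two proofs, $S=\sum_ia_i\epsilon_i$ with $a_i>0$ and $\sum_ia_i^2=1$. Thus $h_i=0$ in \eqref{eq:twopoint}.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Fix $p\geq2$. Let $H$ be the distribution function of $|S|$ and $\varphi$ the characteristic function of $S$. Since $m_p(a)-g_p=\int_0^\infty(F^p-H^p)$, Taylor's formula gives
\begin{equation}\label{eq:tangent}
m_p(a)-g_p=p\int_0^\infty F^{p-1}(F-H)-R,\qquad0\leq R\leq\binom p2\int_0^\infty(F-H)^2.
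\end{equation}
Put $w(t)=2(p-1)F(|t|)^{p-2}\phi(t)$ and $\widehat w(\xi)=\int_\Rb w(t)\cos(\xi t)\,dt$. Integration by parts, symmetry and \eqref{eq:inversion} show that
\begin{equation}\label{eq:linear}
\int_0^\infty F^{p-1}(F-H)=\int_\Rb w(t)\{\Eb(S-t)_+-L(t)\}\,dt=\frac1{2\pi}\int_\Rb\widehat w(\xi)\frac{e^{-\xi^2/2}-\varphi(\xi)}{\xi^2}\,d\xi.
\end{equation}

Let $\kappa=\sum_ia_i^4$ and $T=1/\|a\|_\infty$, and consider any sequence of weights with $T\to\infty$. For fixed $\xi$,
\begin{equation}\label{eq:limit}
\kappa^{-1}\{e^{-\xi^2/2}-\varphi(\xi)\}\longrightarrow\tfrac1{12}\xi^4e^{-\xi^2/2}.
\end{equation}
On $|\xi|\leq T$, dominated convergence applies by \eqref{eq:low}. By Lemma~\ref{lem:fourier}, the rest of the integral in \eqref{eq:linear} is at most $C\kappa\sup_{|\xi|>T}|\widehat w(\xi)|$ in modulus. This is $o(\kappa)$ by the Riemann--Lebesgue lemma. Therefore
\begin{equation}\label{eq:expansion}
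\int_0^\infty F^{p-1}(F-H)=-\frac{\kappa}{12}\int_\Rb w\phi''+o(\kappa)=-\frac{(p-1)\kappa}{6\pi}J_{p-2}+o(\kappa),
\end{equation}
where $J_k=\int_0^\infty F(t)^k(t^2-1)e^{-t^2}\,dt$.

We determine the sign of $J_k$. Rotation invariance and Sheppard's formula give, respectively,
\begin{align}
\int_0^\infty Fe^{-t^2}dt&=\frac{\sqrt\pi}{2}\,\Pb\bigl(\sqrt2|G_1|\leq|G_2|\bigr)=\frac{\arctan(1/\sqrt2)}{\sqrt\pi},\notag\\
\int_0^\infty F^2e^{-t^2}dt&=\frac{\sqrt\pi}{2}\,\Eb\bigl[\operatorname{sgn}(G_3-\sqrt2G_1)\operatorname{sgn}(G_3-\sqrt2G_2)\bigr]=\frac{\arcsin(1/3)}{\sqrt\pi}.\label{eq:sheppard}
\end{align}
Integration by parts gives $2J_k=\int_0^\infty(F^k)'te^{-t^2}dt-\int_0^\infty F^ke^{-t^2}dt$. The first integral equals $\frac13\sqrt{2/\pi}$ for $k=1$ and, after one more integration by parts, also for $k=2$. Thus
\begin{equation*}
2\sqrt\pi J_1=\frac{\sqrt2}3-\arctan\frac1{\sqrt2}<0,\qquad2\sqrt\pi J_2=\frac{\sqrt2}3-\arcsin\frac13>0.
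\end{equation*}
Since $\{F(t)-F(1)\}(t^2-1)\geq0$, we have $J_{k+1}\geq F(1)J_k$. Hence $J_k<0$ for $k\leq1$ and $J_k>0$ for $k\geq2$.

For each $p\geq4$, \eqref{eq:tangent} and \eqref{eq:expansion} now give $\delta_p>0$ such that $m_p(a)<g_p$ whenever $\|a\|_\infty\leq\delta_p$. By Theorem~\ref{thm:main}, only finitely many $p$ need to be considered, and we take the smallest $\delta_p$.

For $p\leq3$, consider $S_\alpha=\alpha\epsilon_1+\sqrt{1-\alpha^2}\,G$ with $\alpha\downarrow0$. Its characteristic function satisfies \eqref{eq:limit} with $\kappa=\alpha^4$, and
\begin{equation*}
|\varphi(\xi)-e^{-\xi^2/2}|\leq C\alpha^4\xi^4e^{-\xi^2/4}\qquad(\xi\in\Rb).
\end{equation*}
For $p=1$, \eqref{eq:inversion} at $t=0$ gives $\Eb|S_\alpha|>g_1$ for small $\alpha$. For $p=2,3$, formulas \eqref{eq:tangent}, \eqref{eq:linear} and \eqref{eq:expansion} apply to $S_\alpha$, and Plancherel's theorem gives $R=O(\alpha^8)$. Since $J_{p-2}<0$, the expected maximum of $p$ independent copies of $|S_\alpha|$ exceeds $g_p$ for small $\alpha$. These strict inequalities persist when $G$ is replaced by a sufficiently long normalized sum of signs, and then $\|a\|_\infty=\alpha$.
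\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $x=x_p$, $b=b_p(a)$, $\eta=\eta(x)$ and $\gamma=\Gamma(x)/x^2$. Then $c\eta\leq\gamma\leq4\eta$ by \eqref{eq:Gamma}, and
\begin{equation*}
x-b=\sup_{\theta>0}\frac{\Gamma(\theta)-(\theta-x)^2/2}{\theta}\geq\gamma x.
\end{equation*}
Suppose that $\eta\leq1/32$. The increasing function $\theta\Lambda'(\theta)-\Lambda(\theta)$ is at most $x^2/2$ at $\theta=x$ and at least $x^2$ at $\theta=2x$. The supremum is therefore attained in $[x,2x]$, where $\Gamma(\theta)\leq\Gamma(x)+16\eta x(\theta-x)$. Hence
\begin{equation}\label{eq:chernoffgap}
\gamma x\leq x-b\leq(\gamma+128\eta^2)x.
\end{equation}
For $\eta>1/32$, use $x-b\leq x$. In both cases, $x-b$ is comparable to $x\eta=\sum_i\min\{a_i^2x,a_i^4x^3\}$. This is the second assertion.

For the first assertion, take any sequence of pairs $(p,a)$ with $p\to\infty$, and recall that $g_p\sim x$. By passing to subsequences, we need only treat two cases.

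\medskip
\noindent\textbf{Case 1. $\eta$ is bounded away from zero.}
Here $x-b$ has order $x$. Since $m_p(a)\leq b$, it suffices to prove $m_p(a)\geq b-o(x)$. Put $t=b-\sqrt x$; we may assume $t>2$. As $b\leq\sum_ia_i=\lim_{\theta\to\infty}\Lambda'(\theta)$, there is $\theta\geq t$ with $\Lambda'(\theta)=t$. Under the corresponding tilt, $S$ has mean $t$ and variance at most $1$. Chebyshev's inequality and $\Lambda(\theta)\geq\theta b-\log(2p)$ give
\begin{equation*}
p\,\Pb(S\geq t-2)\geq\tfrac34\,p\,e^{\Lambda(\theta)-\theta(t+2)}\geq\tfrac38\,e^{\theta(\sqrt x-2)}\longrightarrow\infty.
\end{equation*}
Thus $m_p(a)\geq(1-o(1))(t-2)=b-o(x)$.

\medskip
\noindent\textbf{Case 2. $\eta\to0$.}
By \eqref{eq:chernoffgap}, we must show that $g_p-m_p(a)\sim\gamma x$. Fix $\lambda\in(0,2)$ with $\lambda\neq1$, and set
\begin{equation*}
\sigma=1-\lambda\gamma,\qquad\rho=\sqrt\eta+x^{-1/2},\qquad\Delta(t)=\Eb(\sigma|G|-t)_+-\Eb(|S|-t)_+.
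\end{equation*}
Replacing one coordinate at a time gives
\begin{equation}\label{eq:telescope}
\sigma g_p-m_p(a)=\sum_{j=1}^p\Eb\Delta(Y_j),
\end{equation}
where $Y_j$ is a maximum of $p-1$ independent variables, each distributed as $|S|$ or as $\sigma|G|$. We consider three ranges of the argument of $\Delta$, using $\eta(t)\leq\eta\max\{1,t^2/x^2\}$.

First let $|t-x|\leq\rho x$. By \eqref{eq:Gamma}, $\Gamma(t)=\{1+O(\rho)\}\Gamma(x)$. Proposition~\ref{prop:stoploss}(ii) and $\ell(t/\sigma)/\ell(t)=1+O(\gamma)$ give, uniformly in this range,
\begin{equation}\label{eq:window}
\log\frac{\Eb(S-t)_+}{L(t)}\sim-\gamma x^2,\qquad\log\frac{\Eb(\sigma G-t)_+}{L(t)}\sim-\lambda\gamma x^2.
\end{equation}
For large $p$, $\Delta$ therefore has the sign of $1-\lambda$ throughout this range.

Next let $t<t_1:=(1-\rho)x$. Proposition~\ref{prop:stoploss}(i) gives $|\Delta(t)|\leq C\eta$. Let $U$ be either $S$ or $\sigma G$. By \eqref{eq:window}, $\Eb(U-s)_+=\exp\{-s^2/2+o(\rho x^2)\}$ for $s=t_1$ and $s=x$. Hence, for large $p$,
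\begin{equation*}
\Pb(U>t_1)\geq\frac{\Eb(U-t_1)_+-\Eb(U-x)_+}{\rho x}\geq\frac{e^{\rho x^2/2}}{2p}.
\end{equation*}
Since $\rho x^2\geq x^{3/2}$, we obtain $\Pb(Y_j<t_1)\leq\exp(-\frac12e^{\rho x^2/2})\leq p^{-2}$. This range contributes $o(\eta)$ to \eqref{eq:telescope}.

Finally let $t>(1+\rho)x$. Then $|\Eb(S-t)_+-L(t)|\leq Ct^2\eta(t)L(t)$. This follows from parts (ii) and (iii) of Proposition~\ref{prop:stoploss} if $\eta(t)\leq c_0$, and from (iii) otherwise. Differentiation in $\sigma$ gives $0\leq L(t)-\Eb(\sigma G-t)_+\leq(1-\sigma)\phi(t)$. Therefore
\begin{equation*}
|\Delta(t)|\leq C\eta t^4e^{-t^2/2}\leq C\eta x^4e^{-\rho x^2}/p,
\end{equation*}
and this range also contributes $o(\eta)$.

We conclude that $g_p-m_p(a)\geq\lambda\gamma g_p-o(\gamma)$ if $\lambda<1$, and $g_p-m_p(a)\leq\lambda\gamma g_p+o(\gamma)$ if $\lambda>1$. Letting $\lambda\to1$ finishes the proof.
\end{proof}

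\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(a) Fix $p\geq2$, and let $\mathbf G=(G_1,\dots,G_p)$ and $e=p^{-1/2}(1,\dots,1)$. Obtain $V$ from $\mathbf G$ by replacing its component along $e$ with an independent copy of $S_\alpha=\alpha\epsilon_1+\sqrt{1-\alpha^2}\,G$. Then $V$ has identity covariance. Let $\He_k$ be the monic Hermite polynomials, so that $\He_2(1)=0$ and $\He_4(1)=-2$. By Mehler's formula, the density of $S_\alpha$ relative to $\phi$ is $1-\frac{\alpha^4}{12}\He_4+O(\alpha^6)$ in $L^2(\phi)$. Thus
\begin{equation*}
\Eb\|V\|_\infty=g_p-\frac{\alpha^4}{12}\,\Eb\bigl[\|\mathbf G\|_\infty\He_4(\langle\mathbf G,e\rangle)\bigr]+O(\alpha^6).
\end{equation*}
Up to terms that are odd in some coordinate, $p^2\He_4(\langle\mathbf G,e\rangle)$ equals
\begin{equation*}
\sum_j\He_4(G_j)+3\sum_{j\neq k}\He_2(G_j)\He_2(G_k).
\end{equation*}
For a centered polynomial $P$ in $\mathbf G$, we have $\Eb[\|\mathbf G\|_\infty P]=-\int_0^\infty\Eb[P;\|\mathbf G\|_\infty\leq t]\,dt$. Also, $\Eb[\He_k(G);|G|\leq t]=-2\He_{k-1}(t)\phi(t)$ for $k=2,4$. With one integration by parts, these identities give
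\begin{align*}
\Eb[\|\mathbf G\|_\infty\He_4(G_1)]&=4(p-1)\int_0^\infty F^{p-2}(t^2-1)\phi^2\,dt,\\
\Eb[\|\mathbf G\|_\infty\He_2(G_1)\He_2(G_2)]&=-4\int_0^\infty F^{p-2}t^2\phi^2\,dt.
\end{align*}
It follows that
\begin{equation*}
\Eb\|V\|_\infty=g_p+\frac{(p-1)\alpha^4}{3p}\int_0^\infty F^{p-2}(1+2t^2)\phi^2\,dt+O(\alpha^6),
\end{equation*}
which exceeds $g_p$ for small $\alpha$. Now replace the independent standard normal variables defining $V$ by long normalized sums of independent signs. The covariance remains the identity, so the coefficient vectors are orthonormal, and the strict inequality persists.

(b) Multiplying the four distribution functions shows that the maximum has the law
\begin{equation*}
\begin{array}{c|ccccccc}
\text{value}&1/\sqrt3&1&3/\sqrt5&\sqrt2&\sqrt3&2&\sqrt5\\\hline
1024\times\text{probability}&90&120&105&315&210&120&64
\end{array}
\end{equation*}
Its mean exceeds $1.469$. Since $tF'=-F''$, integration by parts and \eqref{eq:sheppard} give
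\begin{equation*}
g_4=12\int_0^\infty F^2(F')^2=24\pi^{-3/2}\arcsin(1/3)<1.465.\qedhere
\end{equation*}
\end{proof}

\section{A Useful Lemma}
The convexity step in the next proof follows \citet{Haagerup}. For Rademacher sums, the case $\theta=0$ implies $\Eb|S|-\Eb|G|=O(\|a\|_\infty^2)$, a rate due to \citet{Yu}.

\begin{lemma}\label{lem:fourier}
Let $\zeta_i\in\{-1,1\}$ be independent with means $\mu_i$, and let $a_i>0$ satisfy $\sum_ia_i^2=1$. Let $\varphi$ be the characteristic function of $\sum_ia_i(\zeta_i-\mu_i)$, and put $v=\sum_ia_i^2\mu_i^2$ and $\kappa=\sum_ia_i^4$. If a set of indices $I$ satisfies $\sum_{i\in I}a_i^2(1-\mu_i^2)\geq1/2$, then for every $\theta\geq0$,
\begin{equation*}
\int_\Rb\frac{|\varphi(\xi)-e^{-\xi^2/2}|}{\theta^2+\xi^2}\,d\xi\leq C\left(\frac{v+\kappa}{1+\theta^2}+\sum_{i\in I}a_i^4\right).
\end{equation*}
\end{lemma}

\begin{proof}
Write $u_i=a_i\xi$ and $T=1/\max_ia_i\geq1$. The characteristic function $\varphi_i$ of the $i$th summand satisfies
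\begin{equation}\label{eq:modulus}
|\varphi_i(\xi)|=\{1-(1-\mu_i^2)\sin^2u_i\}^{1/2}\leq\exp\{-\tfrac12(1-\mu_i^2)\sin^2u_i\}.
\end{equation}

Let $|\xi|\leq T$. The variable $\zeta_i-\mu_i$ has variance $1-\mu_i^2$ and third moment $-2\mu_i(1-\mu_i^2)$. By Taylor's formula,
\begin{equation*}
|\varphi_i(\xi)-e^{-u_i^2/2}|\leq C(\mu_i^2u_i^2+|\mu_i||u_i|^3+u_i^4)\leq C(\mu_i^2u_i^2+u_i^4).
\end{equation*}
Since $|u_k|\leq1$, both $|\varphi_k(\xi)|$ and $e^{-u_k^2/2}$ are at most $\exp\{-(1-\mu_k^2)u_k^2/4\}$. The product of these bounds over $k\neq i$ is at most $e^{1/4}e^{-\xi^2/8}$. Telescoping the difference of the two products gives
\begin{equation}\label{eq:low}
|\varphi(\xi)-e^{-\xi^2/2}|\leq C(v\xi^2+\kappa\xi^4)e^{-\xi^2/8},\qquad|\xi|\leq T.
\end{equation}
As $\xi^2/(\theta^2+\xi^2)\leq(1+\xi^2)/(1+\theta^2)$, this range contributes at most $C(v+\kappa)/(1+\theta^2)$.

Let $|\xi|>T$. For $i\in I$, take weights $w_i$ proportional to $a_i^2(1-\mu_i^2)$ and summing to one, so that $w_i\leq2a_i^2$. By \eqref{eq:modulus} and Jensen's inequality,
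\begin{equation*}
|\varphi(\xi)|\leq\sum_{i\in I}w_i\exp\left\{-\frac{\sin^2(a_i\xi)}{4a_i^2}\right\}.
\end{equation*}
For each integer $k$, the $i$th exponential is at most $\exp\{-(\xi-k\pi/a_i)^2/\pi^2\}$ on the interval $|\xi-k\pi/a_i|\leq\pi/(2a_i)$. If $k\neq0$, then $|\xi|\geq|k|/a_i$ on this interval, so the integral of the exponential against $(\theta^2+\xi^2)^{-1}$ is at most $Ca_i^2/k^2$. Summing over $k\neq0$ and over $i$ with the weights $w_i$ gives at most $C\sum_{i\in I}a_i^4$. The intervals with $k=0$, together with the term $e^{-\xi^2/2}$, contribute at most
\begin{equation*}
\frac{C}{1+\theta^2}\int_T^\infty e^{-\xi^2/\pi^2}\,d\xi\leq\frac{CT^{-4}}{1+\theta^2}\leq\frac{C\kappa}{1+\theta^2}.\qedhere
\end{equation*}
\end{proof}

\end{document}
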